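# Semiparametric Efficiency in Varying-Scale Generalized Linear Models: A Short Proof Using Stability

Claude

*Autonomous unpublished manuscript*

**Summary**

We give a short proof of the main result of Xie, Simpson and Carroll (2008). In a generalized linear model with a nonparametric scale function, the local linear profile likelihood equations have a root-$n$ consistent solution. It is asymptotically normal and efficient, and its covariance can be estimated consistently. The estimator, the bandwidth range and the three original regularity conditions are retained. An example shows that those conditions alone are insufficient, so we add a fourth. It asks for a bounded kernel, a compact design interval, Lipschitz design functions with positive local information, and a fourth-moment envelope for the likelihood derivatives. For a nonconcave likelihood, the local fit is the maximizer near the truth. The proof writes the errors of the local fit and of its parameter derivative as the bandwidth times one bounded Lipschitz function of a sample average. A variance calculation then replaces both stochastic expansions and empirical process theory.

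*Some Key Words:* Generalized linear regression; Leave-one-out stability; Local likelihood; Profile likelihood; Semiparametric efficiency.

*Running Title:* Efficiency Through Stability

## 1 INTRODUCTION

Varying coefficient models (Hastie and Tibshirani, 1993) let regression effects change smoothly with an auxiliary variable $z$. Xie, Simpson and Carroll (2008), hereafter XSC, studied the case in which a group of effects changes through a common scale:

$$E(y\mid x_1,\mathbf x,\mathbf v,z)=\mu\{w(z)\eta+\mathbf v^T\delta\},\qquad \eta=x_1+\mathbf x^T\beta. \tag{1}$$

Here $\mu$ is known, $w$ is an unknown smooth function, and the parameter of interest is $\theta=(\beta^T,\delta^T)^T$. XSC estimate $w$ by local linear likelihood for each $\theta$, and then solve the profile score equations. Their Theorems 2 and 3 state that the solution is asymptotically normal and efficient.

The difficulty is that the fitted curve $\hat w_\theta$ and its $\theta$-derivative are defined implicitly, and depend on the same observations as the score. Severini and Wong (1992) handled this through uniform convergence of the fitted curve and several of its derivatives. Van Keilegom and Carroll (2007) used empirical process conditions. Lam and Fan (2008) treated a related model of growing dimension, with bounded covariates and a concave quasi-likelihood. XSC report that they expand both the local fit and its derivative to order $o_p(n^{-1/2})$. Those expansions are in a supplement that we have not seen.

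The present article takes another route. Let $b$ be the bandwidth. After a change of variables, the errors of $\hat w_\theta$ and of its derivative equal $b$ times a fixed, bounded Lipschitz function of a sample average. One observation moves that average by $O(n^{-1}b^{-3})$, so it moves the two errors by $O(n^{-1}b^{-2})=o(n^{-1/2})$. This is small enough for the dependence to be ignored. The argument needs no $U$-statistics or entropy bounds, no second derivative of the fit in $\theta$, and no smoothness of the fit in $z$.

Two of the tools are borrowed. Chen, Syrgkanis and Austern (2022) showed that stability of order $o(n^{-1/2})$ can replace sample splitting. Our Lemma 4 is a version of their double centering argument, and Juergens (2026) uses deletion stability for a related purpose. The extension of a Lipschitz function beyond a set of high probability uses the formula of McShane (1934), as in Combes (2015). Both tools are proved below. Our contribution is the representation of the local fit that makes them applicable.

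Section 2 defines the estimator, Section 3 states the conditions and results, and Section 4 discusses the added condition. The Appendix contains the proofs.

## 2 ESTIMATION METHOD

Let $O_1,\dots,O_n$ be independent copies of $O=(y,x_1,\mathbf x,\mathbf v,z)$, with $z$ scalar, and let $P_n$ denote the sample average. Given the covariates, $y$ has mean (1) and density $\exp[\{y\psi-a(\psi)\}/\phi]$ with respect to a fixed measure. The dispersion $\phi$ is fixed, and $\psi$ is interior to the natural parameter space. The true values are $\theta_0$ and $w$.

For a scalar $\omega$, put $s=\omega\eta+\mathbf v^T\delta$ and $\psi(s)=(a')^{-1}\{\mu(s)\}$, and define

$$\ell(\theta,\omega)=y\psi(s)-a\{\psi(s)\}.$$

Subscripts on $\ell$ denote partial derivatives. Write $\tau=\psi'$, $\tau_1=\mu'\tau$ and $D=(\omega\mathbf x^T,\mathbf v^T)^T$. With $\nabla$ the gradient in $(\theta,\omega)$,

$$\nabla\ell=\{y-\mu(s)\}\tau(s)\binom{D}{\eta},\qquad \mathcal J(\theta,\omega):=\tau_1(s)\binom{D}{\eta}\binom{D}{\eta}^T .$$

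Let $K_b(\cdot)=K(\cdot/b)/b$. The local fit at $t$ is $\hat w_\theta(t)=\hat\lambda_0$, where $(\hat\lambda_0,\hat\lambda_1)$ maximizes

$$P_n\big[K_b(z-t)\,\ell\{\theta,\lambda_0+\lambda_1(z-t)\}\big]. \tag{2}$$

For a general link, (2) may have several local maxima. We take the maximizer over

$$|\lambda_0-w(t)|\le b/2,\qquad |\lambda_1-w'(t)|\le 1/2. \tag{3}$$

This is the consistent solution described in Theorem 1 of XSC, whose error in $(\lambda_0,b\lambda_1)$ is $o_p(b)$. When $\ell$ is concave in $\omega$, as for every canonical link, Theorem 1 below shows that restriction (3) can be dropped.

Let $\hat w^{(1)}_\theta=\partial\hat w_\theta/\partial\theta$. The estimating equations, numbered (7) in XSC, are

$$\Psi(\theta):=P_n\big[\ell_\theta\{\theta,\hat w_\theta(z)\}+\ell_\omega\{\theta,\hat w_\theta(z)\}\,\hat w^{(1)}_\theta(z)\big]=0. \tag{4}$$

Their covariance estimator $A_n(\theta)$ is given by

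$$A_n^{-1}(\theta)=P_n\big[\{I,\hat w_\theta^{(1)}(z)\}\,\mathcal J\{\theta,\hat w_\theta(z)\}\,\{I,\hat w_\theta^{(1)}(z)\}^T\big]. \tag{5}$$

## 3 SEMIPARAMETRIC EFFICIENCY

A superscript $0$ denotes evaluation at $(\theta_0,w(z))$. Define

$$\gamma(t)=E\{(\tau_1\eta^2)^0\mid z=t\},\qquad m(t)=E\{(\tau_1\eta D)^0\mid z=t\}/\gamma(t),$$

$$S=\ell_\theta^0-m(z)\ell_\omega^0,\qquad A^{-1}=E\big[\{I,-m(z)\}\,\mathcal J^0\,\{I,-m(z)\}^T\big].$$

The first three conditions are those of XSC.

**(C1)** $K$ is symmetric, and $\int u^2K$, $\int K^2$ and $\int u^2K^2$ are finite.

**(C2)** $\mu$, $a$ and $w$ are three times continuously differentiable.

**(C3)** $Ey^4<\infty$, and the density $f_z$ is bounded away from zero on the range $\mathcal Z$ of $z$.

The fourth is added here.

**(C4)**

- (a) $K$ is a bounded probability density, and $\mathcal Z$ is a compact interval.
- (b) $f_z$, $\gamma$ and $m$ are Lipschitz on $\mathcal Z$, and $\gamma>0$.
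- (c) For each $R>0$ there is $F(O)\ge1$, with $\sup_tE(F^4\mid z=t)<\infty$, that bounds $\mathcal J$ and the derivatives of $\ell$ of orders one to three for $\theta$ near $\theta_0$ and $|\omega-w(z)|\le R$. If $K$ has compact support, one $R>0$ suffices.

The function $\ell$ has three continuous derivatives because the cumulant function $a$ is analytic with $a''>0$. Positivity of $\gamma$ is the invertibility assumption in Theorem 1 of XSC. Part (c) holds with $F=C(1+|y|)$ if the covariates are bounded and $\psi(s)$ is defined for all $s$.

**Theorem 1.** *Assume (C1)–(C4), let $A^{-1}$ be positive definite, and let $b$ be of exact order $n^{-\xi}$ with $1/6<\xi<1/4$.*

*(i) With probability tending to one, for all $i$ and all $|\theta-\theta_0|\le b^2$, the local likelihood (2) at $t=z_i$ has a unique maximizer over (3). It is interior and continuously differentiable in $\theta$. If $\ell$ is concave in $\omega$, it is the unique global maximizer.*

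*(ii) With probability tending to one, (4) has a solution $\hat\theta$, and it can be chosen so that $\hat\theta-\theta_0=O_p(n^{-1/2})$.*

*(iii) Every such solution satisfies*

$$\hat\theta-\theta_0=A\,P_nS+o_p(n^{-1/2}). \tag{6}$$

*Hence $\sqrt n(\hat\theta-\theta_0)\to\mathrm{Normal}(0,\phi A)$ in distribution. Moreover, $A_n(\hat\theta)\to A$ in probability.*

**Theorem 2.** *Under the same assumptions, $A^{-1}/\phi$ is the efficient information for $\theta$ when $w$ and the covariate distribution are unknown. The estimator $\hat\theta$ is regular and attains the bound $\phi A$.*

These are Theorems 2 and 3 of XSC, whose covariance formula corresponds to $\phi=1$. Their Theorem 1, a pointwise limit law for the local fit, is neither used nor reproved.

## 4 DISCUSSION

Some addition to (C1)–(C3) is unavoidable. Take the normal model with identity link, $\phi=1$, $\eta\equiv1$, $w\equiv1$ and $\delta_0=0$. Let $K$ be uniform on $[-1,1]$, let $z$ be uniform on $(0,1)$, and let $v=z^{-3/4}+N$ with $N$ independent standard normal. Then (C1)–(C3) hold, $\gamma\equiv1$ and $A^{-1}=1$. If $\hat v$ is the local linear smooth of $v$, then $A_n^{-1}=P_n\{v-\hat v(z)\}^2$.

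At the smallest $z_i$, the value $v_i$ has exact order $n^{3/4}$ in probability. The smoothing weights there are uniformly $O_p\{(nb)^{-1}\}$, and $P_n|v|=O_p(1)$, so $\hat v(z_i)=O_p(b^{-1})=o_p(n^{1/4})$. This one term forces $A_n^{-1}\to\infty$, and the covariance estimator is inconsistent. The original statement therefore needs a further condition on the covariates. We do not claim that (C4) is the weakest one, or that each of its parts is necessary.

The proof also accounts for the bandwidth range. The bound $\xi<1/4$ makes the influence $n^{-1}b^{-2}$ of one observation smaller than $n^{-1/2}$, and it permits truncation under fourth moments. The bound $\xi>1/6$ is used once, to make the product $b\cdot b^2$ of two biases negligible.

## APPENDIX

Translate the parameter so that $\theta_0=0$. Constants $c,C>0$ do not depend on $n,i,t$ or $\theta$, and $n$ is taken large. Write $F_j=F(O_j)$, $K_b=K_b(z-t)$ and $p=(1,(z-t)/b)^T$. Since $\mathcal Z$ is bounded,

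$$1\le|p|\le C/b.$$

Put $U=\ell_\omega^0$ and $W=\ell^0_{\theta\omega}-m(z)\ell^0_{\omega\omega}$. Given the covariates, $\nabla\ell^0$ has mean zero and covariance $\phi\mathcal J^0$, and $\nabla^2\ell^0$ has mean $-\mathcal J^0$. By the definition of $m$,

$$E(U\mid z)=0,\quad E(W\mid z)=0,\quad E(SU\mid z)=0,\quad E(\ell^0_{\omega\omega}\mid z)=-\gamma(z),\quad \operatorname{cov}(S)=\phi A^{-1}. \tag{A.1}$$

**Lemma 1.** *Suppose $|X(O,t)|\le CFK_b|p|/b$, where $X$ may depend on $n$, and let $\bar X(t)=EX(O,t)$. Then $\max_i|P_nX(\cdot,z_i)-\bar X(z_i)|=o_p(1)$.*

*Proof.* Since $nP(F>n^{1/4})\to0$, we may replace $X$ by $X1(F\le n^{1/4})$. This changes $\bar X$ by $O(n^{-3/4}/b)$. The truncated variable is bounded by $Cn^{1/4}b^{-3}$, and by (C1) its second moment is at most $Cb^{-3}$. Thus observation $i$ contributes $O(n^{-3/4}b^{-3})=o(1)$ to the $i$th difference.

Given $z_i$, the other terms are independent. Bernstein's inequality bounds the probability that their average deviates from its mean by more than $\epsilon$ by $2\exp(-c_\epsilon n^{3/4}b^3)$. Since $n^{3/4}b^3$ grows as a power of $n$, a union bound over $i$ finishes the proof. ∎

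The next lemma is deterministic. Consider continuous triples $V=(V_1,V_2,V_3)$ on the closed unit disc of $\mathbb R^2$, with the supremum norm. Fix $c,C_0>0$, and let $\mathcal V$ consist of the triples for which:

- $V_1$ and $V_2$ are the gradient and Hessian of a function;
- $|V_1(0)|\le c/4$, $V_2\le-cI$, and the two-row matrix $V_3$ satisfies $|V_3|\le C_0$;
- $V_2$ and $V_3$ are Lipschitz with constant $C_0$.

**Lemma 2.** *For $V\in\mathcal V$, the function $V_1$ has a unique zero $\alpha_V$, and $|\alpha_V|\le1/4$. There is a bounded Lipschitz map $G$, defined on all continuous triples, such that*

$$G(V)=\big(\alpha_V,\;-V_2(\alpha_V)^{-1}V_3(\alpha_V)\big),\qquad V\in\mathcal V.$$

*Proof.* Strong concavity gives $\alpha^TV_1(\alpha)\le c|\alpha|(1/4-|\alpha|)$. The maximum over the disc is therefore interior, and is the unique zero, with $|\alpha_V|\le1/4$. For $V,V'\in\mathcal V$, strong concavity also gives

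$$c|\alpha_V-\alpha_{V'}|\le|V_1(\alpha_{V'})|\le\|V-V'\|.$$

Hence $V_2(\alpha_V)$ and $V_3(\alpha_V)$ are Lipschitz in $V$. Since $|V_2^{-1}|\le1/c$, the displayed map is bounded on $\mathcal V$ and Lipschitz with some constant $L$. Extend each coordinate $g$ by $\inf_{V'\in\mathcal V}\{g(V')+L\|V-V'\|\}$, and truncate at its original bound. ∎

**Lemma 3.** *There are statistics $e_i(\theta)$ and $d_i(\theta)$, defined for $|\theta|\le b^2$ and every sample, and events $\mathcal E_n$ with $P(\mathcal E_n)\to1$, with the following properties.*

*(a) On $\mathcal E_n$, Theorem 1(i) holds, $e_i$ and $d_i$ are Lipschitz in $\theta$ with constant $C$, and*

$$\hat w_\theta(z_i)=w(z_i)-m(z_i)^T\theta+e_i(\theta),\qquad \hat w^{(1)}_\theta(z_i)=-m(z_i)+d_i(\theta).$$

*(b) For every sample, $|e_i|+|d_i|\le Cb$. Replacing $O_j$ by $O_j'$ with the same $z_j$ changes $e_i$ and $d_i$ by at most $C\{F(O_j)+F(O_j')\}/(nb^2)$.*

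*(c) $n^{-1}\sum_iF_i|e_i(0)|=O_p\{b^2+(nb)^{-1/2}\}$.*

*Proof.* Write the fitted line at $t$ as

$$\omega_t=w(t)+w'(t)(z-t)-m(t)^T\theta+b\,p^T\alpha,\qquad|\alpha|\le1.$$

Then

$$|\theta|+|\omega_t-w(z)|\le Cb|p|,\quad\text{and at }\alpha=0,\quad|\theta|+|\omega_t-w(z)|\le Cb^2|p|^2. \tag{A.2}$$

In particular, (C4c) applies wherever $K_b\ne0$. Let $Q=b^{-2}P_nK_b\ell(\theta,\omega_t)$, and let $V_t(\theta)$ be the following triple of functions of $\alpha$:

$$Q_\alpha=b^{-1}P_nK_b\,p\,\ell_\omega,\qquad Q_{\alpha\alpha}=P_nK_b\,pp^T\ell_{\omega\omega},\qquad Q_{\alpha\theta}=b^{-1}P_nK_b\,p\,\{\ell_{\theta\omega}-m(t)\ell_{\omega\omega}\}^T.$$

We first show that these triples lie in $\mathcal V$. Put $N=P_nK_b|p|^2F$ and $N'=bP_nK_b|p|^3F$. At fixed $t$, the mean of $N$ is bounded. The mean of $N'$ is at most

$$C\int(1+u^2)\min\{1,b(1+|u|)\}K(u)\,du\to0.$$

By Lemma 1, $N\le C+o_p(1)$ and $N'=o_p(1)$, uniformly over $t=z_i$.

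Let $\rho=\gamma f_z$ on $\mathcal Z$ and $\rho=0$ elsewhere. The mean value theorem, (A.2) and the Lipschitz property of $m$ give the first equality in each line below. Lemma 1 and (A.1) give the second. Uniformly in $t=z_i$, $\theta$ and $\alpha$,

$$\begin{aligned}
Q_\alpha|_{\alpha=0}&=b^{-1}P_nK_bpU+O(N')=o_p(1),\\
Q_{\alpha\theta}&=b^{-1}P_nK_bpW^T+O(N)=o_p(1)+O(N),\\
Q_{\alpha\alpha}&=P_nK_bpp^T\ell^0_{\omega\omega}+O(N')=-\int\binom1u\binom1u^TK(u)\rho(t+bu)\,du+o_p(1).
\end{aligned}$$

The last integral is at least $2cI$ for some $c>0$. Indeed, $\rho$ is bounded below on $\mathcal Z$, and $\{u:t+bu\in\mathcal Z\}$ contains $[0,L]$ or $[-L,0]$, where $L$ is fixed so that $\int_0^LK>0$.

Differentiating once more, the derivatives of $V_t(\theta)$ are $O(N)$ in $\alpha$ and $O(N/b)$ in $\theta$. So there are events $\mathcal E_n$, with probability tending to one, on which for all $t=z_i$ and $|\theta|,|\theta'|\le b^2$,

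$$V_t(\theta)\in\mathcal V,\qquad\|V_t(\theta)-V_t(\theta')\|\le C|\theta-\theta'|/b,\qquad N\le C,\qquad P_nK_b\ell^0_{\omega\omega}\le-c.$$

Now define

$$\big(e_i(\theta),\,d_i(\theta)^T\big)=b\times\text{the first row of }G\{V_{z_i}(\theta)\}.$$

In the coordinates $\alpha$, region (3) is the square $[-1/2,1/2]^2$ shifted by $O(b)$. It lies in the unit disc, and its interior contains the disc of radius $1/4$. On $\mathcal E_n$, Lemma 2 thus gives the unique interior maximizer $\hat\alpha$. The implicit function theorem gives $\partial\hat\alpha/\partial\theta=-Q_{\alpha\alpha}^{-1}Q_{\alpha\theta}$. For a concave function, a strict local maximum is the unique global one. Since $G$ is Lipschitz, (a) follows.

Observation $j$ contributes at most $CF_j/(nb^3)$ to $V_t(\theta)$. Since $G$ is bounded and Lipschitz everywhere, (b) follows.

For (c), work on $\mathcal E_n$ with $\theta=0$ and $t=z_i$. At the maximizer,

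$$\omega_t-w(z)=e_i(0)+\hat\alpha_1(z-t)+O(b^2|p|^2),$$

where $\hat\alpha_1$ is the slope coordinate. By Taylor's theorem and (A.2), the likelihood equation $P_nK_b\ell_\omega=0$ becomes

$$0=P_nK_bU+e_i(0)\,P_nK_b\ell^0_{\omega\omega}+\hat\alpha_1P_nK_b(z-t)\ell^0_{\omega\omega}+O(b^2N).$$

Therefore

$$|e_i(0)|\le C\big\{|P_nK_bU|+|P_nK_b(z-t)\ell^0_{\omega\omega}|+b^2\big\}. \tag{A.3}$$

At fixed $t$, the first average has mean zero. By symmetry of $K$, the second has mean

$$B(t)=-b\int uK(u)\{\rho(t+bu)-\rho(t)\}\,du.$$

Since $\rho$ has bounded variation on $\mathbb R$, we have $\int|\rho(t+h)-\rho(t)|\,dt\le C|h|$. Hence $\int|B|\le Cb^2$, and $E\{F_i|B(z_i)|\}\le Cb^2$.

Given $O_i$, each average in (A.3) differs from its mean at $t=z_i$ by at most $C(nb)^{-1/2}+CF_i/(nb)$ in $L^1$. The first term bounds the standard deviation and the second accounts for observation $i$. Multiply the right side of (A.3) by $F_i$, take expectations, and apply Markov's inequality to obtain (c). ∎

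**Lemma 4.** *Let $\zeta_i=\zeta(O_i)$, where $|\zeta|\le CF$ and $E(\zeta\mid z)=0$. Let $g_1,\dots,g_n$ be real functions of the sample with $|g_i|\le\sigma$. Suppose that replacing any $O_j$ by $O_j'$ with the same $z_j$ changes $g_i$ by at most $\kappa\{F(O_j)+F(O'_j)\}$. Then*

$$E\Big|\sum_i\zeta_ig_i\Big|\le C(\sigma\sqrt n+\kappa n).$$

*Proof.* Let $E_j$ integrate $O_j$ over its law given $z_j$, with the other observations fixed. These operators commute, and $|g_i-E_jg_i|\le C\kappa F_j$. Put $h_i=E_ig_i$. Then $E\sum_i|\zeta_i(g_i-h_i)|\le C\kappa n$, and $|h_i-E_jh_i|\le C\kappa F_j$ for $j\ne i$. For $i\ne j$,

$$E(\zeta_i\zeta_jh_ih_j)=E\{\zeta_i\zeta_j(h_i-E_jh_i)h_j\}=E\{\zeta_i\zeta_j(h_i-E_jh_i)(h_j-E_ih_j)\}.$$

The term removed in the first step vanishes on applying $E_j$, and the one removed in the second vanishes on applying $E_i$. The last expression is at most $C\kappa^2E(F_i^2F_j^2)\le C\kappa^2$. Diagonal terms are at most $C\sigma^2$. Thus $E(\sum_i\zeta_ih_i)^2\le C(\sigma^2n+\kappa^2n^2)$. ∎

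**Proof of Theorem 1.** Part (i) is in Lemma 3. Put $k(\theta,e)=\ell\{\theta,w(z)-m(z)^T\theta+e\}$. At the origin,

$$k_\theta=S,\qquad k_e=U,\qquad k_{\theta e}=W,\qquad Ek_{\theta\theta}=-A^{-1}.$$

On $\mathcal E_n$, the $i$th summand of (4) is $k_\theta+k_ed_i(\theta)$, evaluated at $(\theta,e_i(\theta))$. Fix $M$ and let $|\theta|\le Mn^{-1/2}$, which is eventually less than $b^2$. Since $\theta$, $e_i$ and $d_i$ are all $O(b)$, Taylor's theorem gives

$$\Psi(\theta)=P_nS+\{P_nk_{\theta\theta}(0,0)\}\theta+\frac1n\sum_i\{W_ie_i(\theta)+U_id_i(\theta)\}+O\Big[\frac bn\sum_iF_i\{|\theta|+|e_i(\theta)|\}\Big].$$

By Lemma 3(a) and (c), the last term is uniformly $O_p\{bn^{-1/2}+b^3+(b/n)^{1/2}\}=o_p(n^{-1/2})$.

Let $T(h)$ be $\sqrt n$ times the third term at $\theta=h/\sqrt n$. Apply Lemma 4 coordinatewise, using (A.1) and Lemma 3(b), with $\sigma=Cb$ and $\kappa=C/(nb^2)$. For each $h$,

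$$E|T(h)|\le C(b+n^{-1/2}b^{-2})\to0.$$

On $\mathcal E_n$, the function $T$ is Lipschitz with constant $CP_nF=O_p(1)$. Convergence on a finite grid of arbitrarily small mesh therefore gives $\sup_{|h|\le M}|T(h)|=o_p(1)$. With the law of large numbers for the second term, we obtain

$$\sup_{|\theta|\le Mn^{-1/2}}\big|\Psi(\theta)-P_nS+A^{-1}\theta\big|=o_p(n^{-1/2}). \tag{A.4}$$

On the sphere $|\theta|=Mn^{-1/2}$, (A.4) yields

$$n\theta^T\Psi(\theta)\le M|\sqrt nP_nS|-cM^2+o_p(1).$$

For large $M$, this is negative with limiting probability arbitrarily near one. Since $\Psi$ is the gradient of $P_n\ell\{\theta,\hat w_\theta(z)\}$, that function then has an interior maximum in the ball, which solves (4). A solution nearest to $\theta_0$ is therefore $O_p(n^{-1/2})$, proving (ii).

Substituting any $O_p(n^{-1/2})$ solution in (A.4) gives (6). The central limit theorem and (A.1) give the limit $\mathrm{Normal}(0,\phi A)$.

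Finally, Lemma 3 shows that $\hat w_{\hat\theta}(z_i)-w(z_i)$ and $\hat w^{(1)}_{\hat\theta}(z_i)+m(z_i)$ are $O_p(b)$ uniformly in $i$. By (C4c) and dominated convergence,

$$E\sup_{|\theta|+|\omega-w(z)|\le\epsilon}|\mathcal J(\theta,\omega)-\mathcal J^0|\to0\qquad(\epsilon\to0).$$

The law of large numbers applied to (5) now gives $A_n^{-1}(\hat\theta)\to A^{-1}$ in probability. ∎

**Proof of Theorem 2.** We use two standard facts from van der Vaart (1998).

- A parametric family with continuously differentiable root density and finite, continuous Fisher information is differentiable in quadratic mean (Lemma 7.6).
- Let $\tilde\ell$ be the score for $\theta$ minus its projection on the closed span of the nuisance scores, and let $\tilde I=E\tilde\ell\tilde\ell^T$ be nonsingular. Then $\tilde I^{-1}$ is the convolution bound for regular estimators, and an asymptotically linear estimator with influence function $\tilde I^{-1}\tilde\ell$ is regular and attains it (Theorem 25.20 and Lemmas 25.23 and 25.25).

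Consider the paths $(\theta_0+\epsilon h,\,w+\epsilon g)$ with $g\in C^3(\mathcal Z)$, and multiply the covariate density by $1+\epsilon q$, with $q$ bounded and of mean zero. By (C4c) their information is finite and continuous. They are thus differentiable in quadratic mean, with scores

$$\{h^T\ell^0_\theta+g(z)U\}/\phi+q.$$

The vector $S$ is orthogonal to every $g(z)U$ by (A.1), and to every $q$ because it has mean zero given the covariates. Each coordinate of $\ell_\theta^0-S=m(z)U$ is an $L^2$ limit of nuisance scores, since $m$ can be approximated uniformly by polynomials. Hence $\tilde\ell=S/\phi$ and $\tilde I=A^{-1}/\phi$. The efficient influence function is $AS$, which is the one in (6). ∎
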